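# The δ-method for compactly differentiable functionals, directly from the definition of weak convergence

Claude

*Autonomous unpublished manuscript*

We give a short proof of the δ-method theorem of GILL (1987; Theorem 3). The theorem concerns a map between normed spaces which is compactly differentiable at a point, and a sequence which converges weakly, for a σ-algebra containing the open balls, to a limit concentrated on a separable set. One explicit sequence of Lipschitz test functions reduces it to the definition of weak convergence and the bounded convergence theorem. No almost sure representation, portmanteau theorem, continuous mapping theorem, Slutsky lemma or tightness argument is used. The conclusions are stated with outer expectations, and give Gill's whenever the statistics concerned are measurable. Together with the Donsker and Glivenko-Cantelli theorems, the same test functions yield his two bootstrap theorems for i.i.d. real observations.

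*Key Words and Phrases:* δ-method, Hadamard differentiation, weak convergence, open-ball σ-algebra, bootstrap.

*Mathematics classification:* Primary: 60B10, 62G20. Secondary: 60F17, 62G09.

## 1. INTRODUCTION

Many estimators have the form $\phi(X_n)$, where $X_n$ is an empirical distribution function or a similar object and $Z_n=n^{1/2}(X_n-\mu)$ is known to converge in distribution to some $Z$. The δ-method asserts that $n^{1/2}(\phi(X_n)-\phi(\mu))$ then behaves like $\mathrm d\phi(\mu).Z_n$. Building on REEDS (1976), GILL (1987; Theorem 3) proved this under compact differentiability of $\phi$ at the single point $\mu$. His spaces need be neither complete nor separable, and his σ-algebras may be smaller than the Borel σ-algebras. This is the central theorem of that paper; the efficiency theorem announced there is deferred to its Part II.

The familiar proofs take a few lines, but those lines invoke an almost sure representation theorem or an extended continuous mapping theorem, which does the work. The purpose of this note is to show that a proof of a few lines is still possible when one starts from the definitions.

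The idea is as follows. After composing with a test function, we must find the limit of $Eg_n(Z_n)$ for certain functions $g_n$ with values in $[0,1]$. Weak convergence does not apply to $g_n$, since it varies with $n$ and may be discontinuous. So over each point of a countable dense subset of the range of $Z$ we place a cone of slope $k$, high enough to lie above all $g_n$ with $n\ge k$. The lower envelope of these cones, cut off at 1, is continuous, measurable and independent of $n$. Weak convergence applies to it by definition. Compact differentiability identifies its limit as $k\to\infty$, and this finishes the proof.

We claim no novelty for the theorem, and the ingredients of the construction are classical. Section 2.1 credits them and says which steps of the earlier proofs are removed. Section 2.2 contains the proof. Section 3, on the bootstrap, is a by-product.

## 2. COMPACT DIFFERENTIABILITY AND TEST FUNCTIONS

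### 2.1. Representations, sets or test functions?

Gill's proof uses the Skorohod-Dudley-Wichura theorem to replace the $Z_n$ by almost surely convergent copies. It therefore rests on the construction of a new probability space. REEDS (1976) and FERNHOLZ (1983) control the remainder by means of compact sets. ROST (1997) also avoids representation theorems, for weak convergence in the sense of Hoffmann-Jørgensen, by refining the usual characterization of compact differentiability.

The simplest earlier proof known to us is that of VAN DER VAART & WELLNER (1996; Theorems 1.11.1 and 3.9.4); see also VAN DER VAART (1998; Theorems 18.11 and 20.8). It applies an extended continuous mapping theorem to the difference quotients of $\phi$. Written out from the definitions, it has three steps:

1. Pass from test functions to probabilities of closed sets, by one direction of the portmanteau theorem.
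2. Compare the closures of the tail unions of preimages of a closed set with its preimage under the derivative.
3. Return from closed sets to test functions, by the other direction of the portmanteau theorem.

In Gill's setting a fourth step is needed, because closed sets need not be measurable. One must either convert his hypothesis into Hoffmann-Jørgensen convergence, or develop the mapping theorem for the smaller σ-algebra, as BEUTNER & ZÄHLE (2016; Appendices A-C) do for the open-ball σ-algebra.

The proof below never passes to sets. A single formula replaces all four steps, and its measurability is evident because it is a countable infimum of functions of distances to points.

Two earlier arguments are particularly close to ours. POLLARD (1984; Section IV.2) proves the continuous mapping theorem for small σ-algebras by approximating one fixed function from one side, using a countable family of continuous measurable functions. FEINBERG, KASYANOV & ZADOIANCHUK (2014; Theorem 1.1) treat varying integrands and Borel measures, a subject going back to SERFOZO (1982). They take semicontinuous envelopes of the tail of the sequence and then invoke the portmanteau inequality for semicontinuous functions. From the first we take the countable family, and from the second the envelope of a tail. We combine them by an infimum of cones, the device behind the Pasch-Hausdorff envelope and the extension formula of McSHANE (1934).

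### 2.2. The δ-method

Let $B_1$ and $B_2$ be normed vector spaces, and let $\mathfrak B_1$ be a σ-algebra on $B_1$ containing the open balls. Products of spaces carry the maximum norm.

**DEFINITION 1.** Random elements $Z_n$ of $(B_1,\mathfrak B_1)$ *converge weakly* to a random element $Z$, written $Z_n\xrightarrow{\mathfrak D}Z$, if $Eu(Z_n)\to Eu(Z)$ for every bounded, continuous, $\mathfrak B_1$-measurable real function $u$.

**DEFINITION 2.** Let $H$ be a linear subspace of $B_1$. A map $\phi:B_1\to B_2$ is *compactly differentiable at $\mu$, tangentially to $H$*, if there is a continuous linear $L=\mathrm d\phi(\mu):H\to B_2$ such that

$$\frac{\phi(\mu+t_kh_k)-\phi(\mu)}{t_k}\to Lh\qquad\text{whenever } 0<t_k\to0,\quad h_k\in B_1,\quad h_k\to h\in H. \tag{1}$$

Ordinary compact differentiability is the case $H=B_1$. Its definition by uniformity on compact sets gives (1) at once, since a convergent sequence together with its limit is compact.

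It costs nothing to allow non-measurable statistics. For a bounded real function $U$ on a probability space, let $\overline EU$ be the infimum of $EV$ over bounded random variables $V\ge U$. Put $\underline EU=-\overline E(-U)$ and $\overline P(A)=\overline E1_A$. Then $\underline EU\le\overline EU$, and both equal $EU$ if $U$ is measurable. We write $Y_n\rightsquigarrow Y$ if $\overline Ef(Y_n)$ and $\underline Ef(Y_n)$ tend to $Ef(Y)$ for *every* bounded continuous real $f$. For random elements this implies convergence in the sense of Definition 1.

**THEOREM 1. (THE δ-METHOD.)** *Let $\phi:B_1\to B_2$ be compactly differentiable at $\mu$, tangentially to $H$, with derivative $L$. Let $0<t_n\to0$, and suppose that $Z_n=(X_n-\mu)/t_n\xrightarrow{\mathfrak D}Z$ in $(B_1,\mathfrak B_1)$, where $Z$ takes its values in a separable set $S\subset H$. Put $W_n=(\phi(X_n)-\phi(\mu))/t_n$. Then*

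$$(Z_n,W_n)\rightsquigarrow(Z,LZ),\qquad\text{and in particular}\qquad W_n\rightsquigarrow LZ. \tag{2}$$

*If $L$ is defined and continuous on all of $B_1$, as it is when $H=B_1$, then also*

$$(Z_n,\;W_n-LZ_n)\rightsquigarrow(Z,0), \tag{3}$$

$$\overline P(\|W_n-LZ_n\|>\epsilon)\to0\quad\text{for every }\epsilon>0. \tag{4}$$

**REMARK 1.** Gill's Theorem 3 is the case $t_n=n^{-1/2}$, $H=B_1$. His conclusions (7), (8) and (9) are our (3), (4) and the second part of (2). General $H$ gives the tangential version in his Remark 1. If $Z\in S$ holds only almost surely, discard a null set first. His measurability assumptions on $\phi$ and on addition in $B_2$ are not needed for the convergence; we discuss them after the proof.

**REMARK 2.** The proof does not use linearity of $L$, so it covers directional derivatives as in SHAPIRO (1991). Separability serves only to make the set $D$ below countable. If $\mathfrak B_1$ is the Borel σ-algebra, one can take $D=S$ and drop that assumption.

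**PROOF.** Fix a continuous $f:B_1\times B_2\to[0,1]$; by rescaling, such $f$ suffice for (2). Put

$$g_n(h)=f\Big(h,\frac{\phi(\mu+t_nh)-\phi(\mu)}{t_n}\Big),\qquad g(z)=f(z,Lz).$$

Then $g_n(Z_n)=f(Z_n,W_n)$, and by (1)

$$g_{n_k}(h_k)\to g(z)\qquad\text{whenever } n_k\to\infty,\quad h_k\to z\in S. \tag{5}$$

Let $D$ be a countable dense subset of $S$. For $k=1,2,\dots$ define

$$u_k(h)=1\wedge\inf_{s\in D}\big\{c_k(s)+k\|h-s\|\big\},\qquad c_k(s)=\sup\big\{g_n(y):\ n\ge k,\ \|y-s\|<1/k\big\}. \tag{6}$$

These functions have three properties.

(a) *$u_k$ is bounded, continuous and measurable.* It has values in $[0,1]$ and is a countable infimum of $k$-Lipschitz functions, each measurable because balls are.

(b) *$g_n\le u_k$ for $n\ge k$.* If $\|h-s\|<1/k$ then $g_n(h)\le c_k(s)$. Otherwise $g_n(h)\le1\le k\|h-s\|$.

(c) *$u_k(z)\to g(z)$ for $z\in S$.* Choose $s_k\in D$ within $1/k^2$ of $z$. Then choose $n_k\ge k$, and $h_k$ within $1/k$ of $s_k$, such that $c_k(s_k)\le g_{n_k}(h_k)+1/k$. We have

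$$g_k(z)\le u_k(z)\le g_{n_k}(h_k)+2/k, \tag{7}$$

and both ends tend to $g(z)$ by (5).

By (b), (a) and Definition 1, for each $k$,

$$\limsup_n\overline Eg_n(Z_n)\le\lim_nEu_k(Z_n)=Eu_k(Z). \tag{8}$$

By (c), $g(Z)$ is measurable, and the right side tends to $Eg(Z)$ by bounded convergence. The same argument for $1-f$ gives $\liminf_n\underline Eg_n(Z_n)\ge Eg(Z)$. This proves (2).

For (3), apply (2) to test functions of the form $f(h,w-Lh)$. For (4), apply it to $1\wedge(\|w-Lh\|/\epsilon)$. □

### 2.3. Complements

Nothing in this section is needed for Theorem 1.

*When are the statistics measurable?*

Every relatively open subset of the separable set $S$ is the intersection of $S$ with a countable union of open balls. Hence $Z$ is Borel measurable, and so is any continuous function of it, such as $LZ$.

Now suppose, with Gill, that $H=B_1$, that $B_2$ carries a σ-algebra $\mathfrak B_2$, and that $\phi$ and addition in $B_2$ are measurable. Let each $\mathfrak B_i$ be either the open-ball or the Borel σ-algebra. Translations and multiplications by scalars are then measurable, so the difference quotients $h\mapsto(\phi(\mu+t_nh)-\phi(\mu))/t_n$ are measurable. Their pointwise limit $L$ is measurable too, since $\mathfrak B_2$ is generated by a family of continuous real functions. Thus $W_n$ and $W_n-LZ_n$ are random elements, and (2)-(4) hold with $\xrightarrow{\mathfrak D}$ and $P$.

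For σ-algebras strictly between these two, measurability of the remainder has to be read as an implicit assumption of Gill's statement. To see this, let $B_1=\ell^\infty$ and $B_2=\mathbb R$. Let $\mathfrak B_1$ consist of the Borel sets whose intersection with $\{\|x\|\ge1\}$ lies in the open-ball σ-algebra. Let $L$ be the limit along a free ultrafilter, and put $\phi(x)=Lx\cdot1\{\|x\|<1\}$. This map is measurable and has derivative $L$ at $0$.

On $[0,1]\times\{-1,1\}^{\mathbb N}$, with the product of the uniform distributions, put $X_n(v,\xi)=\xi\,1\{v\le1/n\}$. Then $X_n$ and $n^{1/2}X_n$ are random elements, and $n^{1/2}X_n\xrightarrow{\mathfrak D}0$. The remainder is $-n^{1/2}L\xi\cdot1\{v\le1/n\}$. But $L\xi$ is an odd, $\pm1$-valued function of $\xi$ which is unchanged when finitely many coordinates are altered. By the zero-one law it is not measurable. Theorem 1 covers this case as well.

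*Functions with restricted domains.*

The proof used no property of the functions $g_n$ with values in $[0,1]$ other than (5). We record this for use in Section 3, allowing the domains to vary. The result is a form of the extended continuous mapping theorem.

**LEMMA 1.** *Let $Z_n\xrightarrow{\mathfrak D}Z$ in $(B_1,\mathfrak B_1)$, where $Z_n$ takes values in a set $A_n$ and $Z$ in a separable set $S$. Let $g_n:A_n\to[0,1]$ be arbitrary and $g:S\to[0,1]$ continuous. Suppose (5) holds for all sequences with $h_k\in A_{n_k}$. Then $\overline Eg_n(Z_n)$ and $\underline Eg_n(Z_n)$ tend to $Eg(Z)$.*

**PROOF.** In (6) restrict the supremum to $y\in A_n$, with $\sup\emptyset=0$. Then (a) holds, and (b) holds on $A_n$, so (8) holds. In (c), either the supremum defining $c_k(s_k)$ is empty and $u_k(z)\le1/k$, or the right-hand inequality of (7) holds with $h_k\in A_{n_k}$. Hence $\limsup_ku_k\le g$ on $S$. Fatou's lemma for $1-u_k$ gives $\limsup_kEu_k(Z)\le Eg(Z)$. Repeat the argument with $1-g_n$ and $1-g$. □

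In particular Theorem 1 holds when $\phi$ is defined only on a set containing $\mu$ and the values of the $X_n$, with (1) required only within that set. No extension of $\phi$ has to be constructed.

## 3. APPLICATION TO THE BOOTSTRAP

Gill's Theorems 4 and 5 use the representation theorem three more times. Lemma 1 can replace it on each occasion. We keep his use of the probability transform, which he credits to Shorack and Wellner, and his splitting of the bootstrap statistic into two difference quotients. Regarding the bootstrap law as a function of $Z_n$ is also a known device; see DÜMBGEN (1993).

Give the cadlag spaces $D[0,1]$ and $D(\overline{\mathbb R})$ the supremum norm and the open-ball σ-algebra. Let $F_n$ be the empirical distribution function of the first $n$ of a sequence of i.i.d. real observations with distribution function $F$. Let $U_n$ be that of $n$ independent uniform variables on $(0,1)$, independent of the observations, and put $\alpha_n(p)=n^{1/2}(U_n(p)-p)$.

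We use two classical results (see POLLARD, 1984; Chapters II and V). The Glivenko-Cantelli theorem states that $\|F_n-F\|\to0$ almost surely. Donsker's theorem states that

$$\alpha_n\xrightarrow{\mathfrak D}B^0,\qquad Z_n=n^{1/2}(F_n-F)\xrightarrow{\mathfrak D}Z=B^0\circ F,$$

where $B^0$ is a Brownian bridge with continuous paths. Thus $Z$ lies in the separable linear subspace $S=\{b\circ F:b\in C[0,1]\}$.

The bootstrap empirical distribution function can be realized as $F_n^*=U_n\circ F_n$. Given the observations it has finitely many values, so every function of it has a well-defined conditional law, denoted by $\mathcal L^*$.

**THEOREM 2. (CONSISTENCY OF THE BOOTSTRAP.)** *Let $\phi:D(\overline{\mathbb R})\to B_2$ be compactly differentiable at $F$, tangentially to $S$, with derivative $L$. Put $W_n^*=n^{1/2}(\phi(F_n^*)-\phi(F_n))$.*

(i) *Suppose in addition that $(\phi(x_k+t_kh_k)-\phi(x_k))/t_k\to Lh$ whenever $x_k\to F$, $0<t_k\to0$ and $h_k\to h\in S$. Then $W_n^*\rightsquigarrow LZ$, conditionally on almost every sequence of observations.*

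(ii) *Without that additional assumption, let $\psi:B_2\to\mathbb R$ be continuous at each point of a set $C$ which contains $LZ$ almost surely. Then*

$$d\big(\mathcal L^*(\psi(W_n^*)),\ \mathcal L(\psi(LZ))\big)\to0\quad\text{in outer probability},$$

*where $d$ is the Lévy or the Lévy-Prohorov metric. If $\psi(LZ)$ has a continuous distribution function, $d$ may also be the supremum distance between distribution functions.*

**PROOF.** For an empirical distribution function $G$ of $n$ points and $h\in D[0,1]$, put

$$T_{n,G}(h)=n^{1/2}\big(\phi(G+n^{-1/2}h\circ G)-\phi(G)\big).$$

Then $W_n^*=T_{n,F_n}(\alpha_n)$. By uniform continuity of $b$,

$$h_k\circ G_k\to b\circ F\qquad\text{whenever } h_k\to b\in C[0,1],\quad G_k\to F. \tag{9}$$

(i) Fix a sequence of observations for which $F_n\to F$. By (9) and the additional assumption, $T_{n_k,F_{n_k}}(h_k)\to L(b\circ F)$ whenever $n_k\to\infty$ and $h_k\to b\in C[0,1]$. Apply Lemma 1 to $\alpha_n$ and $g_n=f\circ T_{n,F_n}$, for each continuous $f:B_2\to[0,1]$.

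(ii) Let $A_n$ be the set of all $y=n^{1/2}(G-F)$ with $G$ as above. For such $y$ put

$$\Delta_n(y)=d\big(\mathcal L(\psi(T_{n,G}(\alpha_n))),\ \mathcal L(\psi(LZ))\big)\in[0,1].$$

The distance in the theorem is $\Delta_n(Z_n)$. By Lemma 1 with $g=0$, it suffices to show that $\Delta_{n_k}(y_k)\to0$ whenever $n_k\to\infty$, $y_k\in A_{n_k}$ and $y_k\to z\in S$.

Fix such sequences, and put $t_k=n_k^{-1/2}$ and $G_k=F+t_ky_k$, so that $G_k\to F$. If $h_k\to b\in C[0,1]$, then by (9) and (1)

$$\begin{aligned}T_{n_k,G_k}(h_k)&=\frac{\phi(F+t_k(y_k+h_k\circ G_k))-\phi(F)}{t_k}-\frac{\phi(F+t_ky_k)-\phi(F)}{t_k}\\[2pt]&\to L(z+b\circ F)-Lz=L(b\circ F).\end{aligned}$$

The same holds along any sequence of indices $k$ tending to infinity. Now apply Lemma 1 to $\alpha_{n_k}$, the separable set $\{b\in C[0,1]:L(b\circ F)\in C\}$, and the functions $f\circ\psi\circ T_{n_k,G_k}$, for continuous $f:\mathbb R\to[0,1]$. It shows that $\psi(T_{n_k,G_k}(\alpha_{n_k}))$ converges in distribution to $\psi(LZ)$.

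On the real line this implies convergence in the Lévy and Lévy-Prohorov metrics. By Pólya's theorem it implies uniform convergence of the distribution functions when the limit is continuous. In each case $\Delta_{n_k}(y_k)\to0$. □

## REFERENCES

1. E. Beutner & H. Zähle (2016), Functional delta-method for the bootstrap of quasi-Hadamard differentiable functionals, *Electron. J. Statist.* **10**, 1181-1222; arXiv:1510.06207.
2. L. Dümbgen (1993), On nondifferentiable functions and the bootstrap, *Probab. Theory Related Fields* **95**, 125-140.
3. E. A. Feinberg, P. O. Kasyanov & N. V. Zadoianchuk (2014), Fatou's lemma for weakly converging probabilities, *Theory Probab. Appl.* **58**, 683-689; arXiv:1206.4073.
4. L. T. Fernholz (1983), *Von Mises calculus for statistical functionals,* Lecture Notes in Statistics **19**, Springer, New York.
5. R. D. Gill (1987), *Non- and semi-parametric maximum likelihood estimators and the von Mises method (Part I),* Report MS-R8709, Centrum voor Wiskunde en Informatica, Amsterdam; published in *Scand. J. Statist.* **16** (1989), 97-128. Our theorem and equation references are to the report.
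6. E. J. McShane (1934), Extension of range of functions, *Bull. Amer. Math. Soc.* **40**, 837-842.
7. D. Pollard (1984), *Convergence of stochastic processes,* Springer, New York.
8. J. A. Reeds (1976), *On the definition of von Mises functionals,* Research Report S-44, Dept. of Statistics, Harvard University.
9. D. Rost (1997), A note on compact differentiability and the δ-method, *Metrika* **45**, 39-51.
10. R. Serfozo (1982), Convergence of Lebesgue integrals with varying measures, *Sankhyā Ser. A* **44**, 380-402.
11. A. Shapiro (1991), Asymptotic analysis of stochastic programs, *Ann. Oper. Res.* **30**, 169-186.
12. A. W. van der Vaart (1998), *Asymptotic statistics,* Cambridge University Press, Cambridge.
13. A. W. van der Vaart & J. A. Wellner (1996), *Weak convergence and empirical processes,* Springer, New York.
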